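# The entropy of random K-SAT has infinite slope at the satisfiability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state entropy $s(\alpha)$ of random $K$-SAT is studied as the ratio $\alpha$ of clauses to variables approaches the threshold $\alpha_c$ from below. We prove that, for every $K\ge3$,
$$s(\alpha)-s(\alpha_c)\ \ge\ c\,\sqrt{\alpha_c-\alpha}$$
with $c=c(K)>0$. The same bound holds for the mean logarithm of the number of solutions. The entropy curve therefore ends with a vertical tangent. At low temperature, the mean square of the rescaled effective fields, averaged over the last interval of width $\delta$ before the threshold, is at least of order $1/\delta$. At $\alpha_c$, the thermal correction to the logarithm of the partition function per variable is at least linear in the temperature. The proof uses the recent determination of $\alpha_c$ by Achlioptas and Vorobyev. The exponent $1/2$ is the one suggested by the cavity method. A matching upper bound is not proved.

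## I. Introduction

Random $K$-SAT is the standard example of a combinatorial problem with a phase transition. An instance has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause is the OR of $K$ literals on distinct, uniformly chosen variables, with fair signs. Solutions exist with high probability below a threshold $\alpha_c$, and not above it.

The value of $\alpha_c$ was predicted by survey propagation [1], and the prediction was proved for large $K$ by Ding, Sly and Sun [2]. For every $K\ge3$, the existence of the threshold was established by Carenini, with another proof by OpenAI [3]. Its value was then determined by Achlioptas and Vorobyev [4].

Less is known about how the solutions disappear. Monasson and Zecchina observed that the entropy is still positive at the threshold [5]. In their variational study of the solution space, Biroli, Monasson and Weigt [6, Section III.D] estimated $\alpha_c$ as the point where the variance $\Delta$ of the rescaled effective fields diverges. Their estimates lie above the true threshold, so that $\Delta$ and the slope of their entropy are finite there. Does the actual model announce its threshold in this way? Is the slope of the entropy finite at $\alpha_c$? Such a precursor is not automatic. In $K$-XORSAT the entropy equals $(1-\alpha)\ln2$ up to the threshold [7].

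The cavity picture of clusters [8] suggests an answer. Put $\delta=\alpha_c-\alpha$. If there are $e^{\Theta(\delta N)}$ clusters, and their entropies fluctuate roughly independently, then the largest exceeds the typical one by $\Theta(\sqrt\delta\,N)$.

To our knowledge no part of this argument has been proved for random $K$-SAT. The entropy in the condensed phase is known for regular NAE-SAT with large $K$ [9]. For $K$-SAT there are results on replica symmetry breaking and condensation [10], and the Mézard–Parisi formula holds [11], but that formula does not by itself describe the singularity.

We prove the lower bound of order $\sqrt\delta$ for every $K\ge3$. No decomposition of the solutions into clusters is needed, and no assumption is made on their internal structure.

Section II gives the setting and the results. In Section III we use the exact value of $\alpha_c$ to construct states of nearly full entropy that are frozen in different directions. Section IV shows that there are exponentially many directions, and that one of them must then carry a larger entropy. The resulting picture is discussed in Section V. Two computations are deferred to the appendices.

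## II. Statistical mechanics setting and results

### A. Entropy and effective fields

Assignments are written $\sigma\in\{\pm1\}^N$, and $H(\sigma)$ is the number of violated clauses. For $0<\beta\le\infty$ let
$$Z=\sum_\sigma e^{-\beta H(\sigma)},\qquad s_N(\alpha,\beta)=\frac1N\,\mathbb E\ln\max(Z,1).$$
At $\beta=\infty$, $Z$ is the number of solutions. For finite $\beta$ the limit $\varphi(\alpha,\beta)=\lim N^{-1}\mathbb E\ln Z$ exists [12]. Below $\alpha_c$ it equals $\lim s_N$, because $Z\ge1$ with high probability.

As in [6], the ground state entropy is
$$s(\alpha)=\lim_{\beta\to\infty}\varphi(\alpha,\beta).$$
The function $\varphi$ is nonincreasing in both arguments and $\beta$-Lipschitz in $\alpha$. Hence $s(\alpha_c)=\lim_{\alpha\uparrow\alpha_c}s(\alpha)$.

The rescaled effective field $z_i$ is defined by writing the Gibbs mean of $\sigma_i$ as $\tanh z_i$. We put $\Delta_N(\alpha,\beta)=N^{-1}\sum_i\mathbb Ez_i^2$.

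### B. Results

**Theorem 1.** *Let $K\ge3$. There is $c>0$ with the following property. For every $\alpha\in[0,\alpha_c)$ there are $\alpha_0\in(\alpha,\alpha_c)$ and $\beta_0<\infty$ such that*
$$\liminf_{N\to\infty}\,\big[s_N(\alpha,\beta)-s_N(\alpha',\beta)\big]\ \ge\ c\sqrt{\alpha_c-\alpha}$$
*for all $\alpha'\in(\alpha_0,\alpha_c)$ and all $\beta\in[\beta_0,\infty]$.*

**Corollary 2.** *Let $K\ge3$. There is $c>0$ such that the following hold.*

*(a) For $0\le\alpha<\alpha_c$,*
$$s(\alpha)-s(\alpha_c)\ge c\sqrt{\alpha_c-\alpha}.$$
*This remains true when $s(\alpha)$ is replaced by the upper limit, or by the lower limit, of $s_N(\alpha,\infty)$, and $s(\alpha_c)$ by the left limit of that function at $\alpha_c$.*

*(b) For all small $\delta>0$ and all finite $\beta\ge\beta_0(\delta)$,*
$$\liminf_{N\to\infty}\frac1\delta\int_{\alpha_c-\delta}^{\alpha_c}\Delta_N(\alpha,\beta)\,d\alpha\ \ge\ \frac c\delta .$$

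*(c) For all large finite $\beta$, $\ \varphi(\alpha_c,\beta)-s(\alpha_c)\ge c/\beta$.*

### C. The threshold

Let $\omega$ be a finite nonzero measure on $(0,1)$ with $\int-\ln(1-p)\,d\omega<\infty$, and let $\omega_j=\int p^j\,d\omega$. Let $\Pi$ and $\Pi'$ be the products of $1-p$ over two independent Poisson processes of intensity $\omega$, and put
$$S(\omega)=-\mathbb E\ln(\Pi+\Pi'-\Pi\Pi').$$
Achlioptas and Vorobyev [4, Theorem 1.1] prove that, for every $K\ge3$,
$$\alpha_c=\min_\omega\left[\frac{(K-1)(2/K)^{K/(K-1)}}{S(\omega)}\sum_{j\ge1}\frac{\omega_j^{K/(K-1)}}j\right]^{K-1},$$
and that the minimum is attained. This is all that we use from [4].

Fix a minimizer $\omega$, and define $q_j>0$ by $2\omega_j=K\alpha_cq_j^{K-1}$. The formula becomes
$$S:=S(\omega)=(K-1)\,\alpha_c\sum_{j\ge1}\frac{q_j^K}j .\tag{1}$$
From now on, $C$ denotes constants that depend only on $K$ and $\omega$.

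### D. Leaf clauses and the weight of a system

Clauses are regarded as ordered tuples. A *system* $\Phi$ consists of $K$-clauses and of unit clauses. Unit clauses are hard, so $Z(\Phi)$ sums only over assignments that satisfy them. We write $Z(\Phi;E)$ for the sum restricted to a set $E$. We always take $\beta\ge1$.

A $K$-clause is a *leaf clause* if its last $K-1$ variables occur nowhere else in $\Phi$. These variables are called *private*. Summing over them replaces the clause, up to a constant factor, by a field $e^{\pm h\sigma_v}$ on its first variable $v$, where
$$e^{-2h}=1-2^{1-K}(1-e^{-\beta}),\qquad 2^{-K-1}\le h\le\tfrac12 .$$
The sign of the field is that of the first literal. It has no effect on satisfiability.

Let $P(\Phi)$ be the set of leaf clauses. For $P\subseteq P(\Phi)$, let $\mathbb E_P$ average over fresh fair signs for the first literals of the clauses in $P$. Given parameters $0<m\le\delta^2<1$, define
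$$V_P(\Phi)=\frac1\delta\ln\mathbb E_PZ(\Phi)^\delta,\qquad V(\Phi)=V_{P(\Phi)}(\Phi),\qquad W(\Phi)=e^{mV(\Phi)} .$$
Thus $V$ is an entropy that does not depend on the signs of the fields. The exponent $m$ plays the part of the Parisi parameter in [6, 13].

One sign changes $\ln Z$ by at most $1$. Together with Jensen's inequality and the bounded differences inequality, this gives
$$|V_P-V_{P'}|\le|P\triangle P'|,\qquad \mathbb E_P\ln Z\le V_P\le\mathbb E_P\ln Z+\delta N \tag{2}$$
whenever $Z>0$. The same holds for $Z(\Phi;E)$ if $E$ does not involve private variables.

**Lemma 3.** *Let $\Phi_0,\dots,\Phi_r$ be obtained from $\Phi$ by adding constraints on a common set of $k$ variables. Suppose that $Z(\Phi_0)\le\sum_{i=1}^ra_iZ(\Phi_i)$ whatever the signs in $\Phi$. Then*
$$W(\Phi_0)\le e^{2km}\,r^{m/\delta}\max_{i\ge1}a_i^mW(\Phi_i).$$

*Proof.* Let $P$ consist of the leaf clauses of $\Phi$ with no private variable in the set. They are leaf clauses of every $\Phi_i$, and each $\Phi_i$ has at most $k$ others. Use the subadditivity of $x\mapsto x^\delta$ under $\mathbb E_P$, and then (2). ∎

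In particular, for a literal $\ell$ and a $K$-clause $\mathsf c$,
$$W(\Phi\wedge\ell)\le e^{Cm/\delta}W(\Phi),\qquad W(\Phi\wedge\mathsf c)\le e^{Cm/\delta}\max\Big\{\max_{\ell\in\mathsf c}W(\Phi\wedge\ell),\ e^{-m\beta}W(\Phi)\Big\}.\tag{3}$$

## III. The states near the threshold

Until the last step of the proof, the number of clauses at ratio $\alpha$ is Poisson with mean $\alpha N$.

### A. Warnings

Fix $\alpha'<\alpha_c$ and $t\in[0,1]$. Take a random formula of ratio $t\alpha'$. Independently, attach to each of the $2N$ literals a Poisson process of intensity $(1-t)\omega$. Its points $(\ell,p)$ are called *warnings*. The expectation $\mathbb E$ refers to the formula and the warnings.

A *state* $\gamma$ is a subset of the warnings. Under the reference law $\mathbb P_0$, each warning $(\ell,p)$ is included independently with probability $p$. The system $\Phi_\gamma$ is the formula together with the unit clauses $\ell$ of the included warnings.

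We give $\gamma$ the weight $\mathbb P_0(\gamma)W(\Phi_\gamma)$. We also add one *dummy state* of fixed weight $e^{-(S+1)N}$, so that the total weight $\mathcal Z$ is never zero. Averages over independent states drawn with the normalized weights are written $\langle\cdot\rangle$.

The cost of a literal in a state is measured by
$$w_\gamma(\ell)=\min\{1,\ W(\Phi_\gamma\wedge\ell)/W(\Phi_\gamma)\}.$$
For the dummy state we set $V=0$ and $w\equiv1$.

Equip each sampled state with an independent uniform $U\in(0,1)$, also averaged by $\langle\cdot\rangle$. Its set of *forbidden literals* is $B=\{\ell:w_\gamma(\ell)<U\}$. The multi-overlaps of independent samples are
$$Q_j=\frac{|B^1\cap\dots\cap B^j|}{2N}.$$

### B. Interpolation

The quantity
$$\Gamma_j=Q_j^K-Kq_j^{K-1}Q_j+(K-1)q_j^K$$
is nonnegative, and vanishes only when $Q_j=q_j$. It is the remainder in the interpolation method [14]. Because the bound given by $\omega$ is exact at $\alpha_c$, the remainder has to be small.

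**Lemma 4.** *Let $\delta\le1/2$ and $0<m\le\delta^2$. There are $\alpha_0<\alpha_c$ and $\beta_0<\infty$ with the following property. For $\alpha'\in(\alpha_0,\alpha_c)$, $\beta\in[\beta_0,\infty]$ and all large $N$, some $t\in[1-\delta^2,1-\delta^2/2]$ satisfies*
$$\sum_{j\le1/m}\frac1j\,\mathbb E\langle\Gamma_j\rangle\le\frac{Cm}{\delta^3},\qquad \frac1N\,\mathbb E\langle V\rangle\ge s_N(\alpha',\beta)-C\delta.\tag{4}$$

The proof is in Appendix A.

For fixed $\delta$, call a sequence of parameters *admissible* if $m\to0$, $\alpha'\to\alpha_c$, $m\beta\to\infty$, $N\to\infty$, and (4) holds with $t$ in the stated interval. In Sections III.C and IV.B–C and in Appendix B, $o(1)$ refers to such a sequence. Along it,
$$Q_j\to q_j\quad\text{in probability, for each }j.\tag{5}$$

The Gibbs probability that $K-1$ random literals are all forbidden has $j$-th moment $\mathbb E\langle Q_j^{K-1}\rangle$, which tends to $2\omega_j/(K\alpha_c)$. There is therefore a random variable $\mathsf p\in[0,1]$ with moments $q_j^{K-1}$. Its law on $(0,1]$ is $2\omega/(K\alpha_c)$. In particular,
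$$\mathbb E\mathsf p>0,\qquad \mathbb E[-\ln(1-\mathsf p)]<\infty .$$

### C. Anchors

Put $\alpha=\alpha_c-\delta$, with $\delta$ small. Then $t\alpha'-\alpha\in[\delta/2,\delta]$ eventually. We split the clauses into a formula $F$ of ratio $\alpha$ and an independent set of *new* clauses.

A state has unfrozen variables, about which we know nothing. We avoid them by observing the state only on variables of large degree.

Fix an integer $D$. A variable is an *anchor* if it occurs in $F$ exactly $2D+1$ times:

- once as the first variable of a leaf clause;
- $D$ times positively and $D$ times negatively as the last variable of a clause.

Let $\mathcal A$ be the set of anchors and $n=|\mathcal A|$. Below, "dist" is the Hamming distance on $\mathcal A$.

For a state and an anchor $v$, let $\rho_v\in\{\pm1\}$ be the value whose literal has the larger $w$, with ties resolved to $+1$. Put
$$d_v=\min\{w(v),w(\neg v)\},\qquad d=\frac1n\sum_{v\in\mathcal A}d_v .$$
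The vector $\rho$ is the direction of the state, and $d$ measures its failure to be frozen.

**Lemma 5.** *Let $D$ be large and $f_D=(1-\mathbb E\mathsf p)^D$. There is $a_D>0$, independent of the small parameter $\delta$, such that along any admissible sequence $n\ge a_DN$ with high probability, and*
$$\mathbb E\langle d\rangle\le f_D+C\delta+o(1),\qquad \mathbb E\Big\langle\frac{\operatorname{dist}(\rho^1,\rho^2)}n\Big\rangle\ge\frac1{CD}-C\delta-o(1).$$

The proof is in Appendix B. What matters is that the first quantity is exponentially small in $D$, while the second is only polynomially small.

## IV. The singularity of the entropy

### A. Few directions can be nearly dominant

Suppose that $F$ is satisfiable. For $r\in(0,1)$ and $\rho\in\{\pm1\}^{\mathcal A}$, let $E_\rho=\{\sigma:\operatorname{dist}(\sigma,\rho)\le rn\}$. Define
$$X=\mathbb E_{P(F)}\ln Z(F),\qquad X(\rho)=\mathbb E_{P(F)}\ln Z(F;E_\rho).$$
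Given $\lambda>0$, call $\rho$ *dominant* if $X(\rho)\ge X-h\sqrt{r\lambda}\,n$.

**Lemma 6.** *There is a universal constant $L$ such that, if $1/n\le\lambda\le r$, all dominant directions lie within distance $Lrn$ of a nonempty set $\mathcal T\subset\{\pm1\}^{\mathcal A}$ with $|\mathcal T|\le e^{\lambda n}$.*

We use two theorems of Talagrand on a vector $\varepsilon$ of independent fair signs [15]. In both, $L_0$ is a universal constant.

(i) If $x_1,\dots,x_M$ have entries in $[-1,1]$ and mutual Euclidean distances at least $a$, then
$$\mathbb E\max_i\varepsilon\cdot x_i\ge L_0^{-1}\min(a\sqrt{\ln M},\,a^2).$$

(ii) A convex $b$-Lipschitz function of $\varepsilon$ deviates from its mean by more than $u$ with probability at most $L_0e^{-u^2/(L_0b^2)}$.

The way they are combined below is also his.

*Proof.* Take a maximal set of dominant directions with mutual distances above $Lrn$. It suffices to bound its size. Suppose that it contains $M=\lceil e^{\lambda n}\rceil$ points $\rho_1,\dots,\rho_M$.

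Let $\varepsilon_v$ be the sign of the field on the anchor $v$. Average $\ln Z(F;E_{\rho_i})$ over the signs of all other leaf clauses, and write the result as
$$h\,\varepsilon\cdot\rho_i+Y_i(\varepsilon).$$
The function $Y_i$ extends to a convex function on $\mathbb R^{\mathcal A}$. Its gradient is an average of vectors $h(\sigma_v-\rho_{i,v})_{v\in\mathcal A}$ with $\sigma\in E_{\rho_i}$, so it has norm at most $2h\sqrt{rn}$. Also $\mathbb EY_i=X(\rho_i)$.

Since $Z(F)\ge Z(F;E_{\rho_i})$ for every $i$,
$$X\ge\min_iX(\rho_i)+h\,\mathbb E\max_i\varepsilon\cdot\rho_i-\mathbb E\max_i(\mathbb EY_i-Y_i).$$
By (i), the middle term is at least $L_0^{-1}h\sqrt{Lr\lambda}\,n$. By (ii), the last expectation is at most a universal multiple of $h\sqrt{r\lambda}\,n$. For large $L$ the right side exceeds $X$, a contradiction. ∎

The set $\mathcal T$ depends on $F$ alone. Let $\tau(\sigma)$ be a point of $\mathcal T$ nearest to $\sigma$, chosen by a fixed rule.

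### B. The entropy of a typical state

We take $r=\sqrt{f_D}$ and $\lambda=\lambda_0\delta$. The constants $D$, $\lambda_0$, $c_0$, $\delta_0$ will be chosen in this order. We write $C_D$ for constants that may also depend on $D$.

Assume, for a contradiction, that for some $\delta\le\delta_0$ there is an admissible sequence along which
$$s_N(\alpha,\beta)-s_N(\alpha',\beta)\le c_0\sqrt\delta.\tag{6}$$
We condition on the event that $F$ is satisfiable and $n\ge a_DN$. This event depends only on $F$ and has probability $1-o(1)$.

To a system $\Phi$ with $Z(\Phi)>0$ and $P=P(\Phi)$, we associate the probability measure
$$\mu_\Phi(\sigma)=\frac{\mathbb E_P\big[Z(\Phi)^{\delta-1}e^{-\beta H(\sigma)}\big]}{\mathbb E_PZ(\Phi)^\delta}$$
on the assignments that satisfy its unit clauses. Since $x\le x^\delta$ on $[0,1]$,
$$\mu_\Phi(E)\le\frac{\mathbb E_PZ(\Phi;E)^\delta}{\mathbb E_PZ(\Phi)^\delta}.\tag{7}$$
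For a state we write $\mu=\mu_{\Phi_\gamma}$. For the dummy state, $\mu$ is the point mass at the all-plus assignment.

A constraint on anchors does not change the set of leaf clauses. Therefore (7) gives
$$\mu(\sigma_v\ne\rho_v)\le d_v^{\delta/m}\le d_v.\tag{8}$$

Let $G$ be the number of literals in new clauses plus the number of warnings. Then $\mathbb EG\le C\delta N$, and at most $G$ leaf clauses of $F$ fail to be leaf clauses of $\Phi_\gamma$. Dropping the added constraints and using (2), we obtain
$$V(\Phi_\gamma)\le X+\delta N+G,\qquad \frac1\delta\ln\mathbb E_PZ(\Phi_\gamma;E_\rho)^\delta\le X(\rho)+\delta N+G.\tag{9}$$

The deficit $\Theta=X+\delta N+G-V$ is thus nonnegative. This includes the dummy state, because $X\ge0$. The law of $F$ is invariant under redrawing the signs of the fields, so $\mathbb EX=Ns_N(\alpha,\beta)+o(N)$. Since $V\le N\ln2$, the conditioning lowers $\mathbb E\langle V\rangle$ by at most $o(N)$. By (4) and (6),
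$$\mathbb E\langle\Theta\rangle\le\big(c_0\sqrt\delta+C\delta+o(1)\big)N.\tag{10}$$

Consider a state with $d\le r/2$. It is not the dummy state, and (8) gives $\mu(E_\rho)\ge1/2$. By (7) and (9),
$$X(\rho)\ge X-\Theta-\delta^{-1}\ln2 .$$
By (10) and Markov's inequality, the probability that $d\le r/2$ while $\rho$ is not dominant is at most
$$C_D(c_0+\sqrt\delta)/\sqrt{\lambda_0}+o(1).$$
We choose $c_0$ and $\delta_0$ so that this is at most $r$. For small $\delta_0$, Lemma 5 also gives $\mathbb E\langle d\rangle\le2r^2$, so that $d>r/2$ has probability at most $4r$.

In every remaining state, $\rho$ is within $Lrn$ of $\mathcal T$. Hence
$$\operatorname{dist}(\tau(\sigma),\rho)\le2\operatorname{dist}(\sigma,\rho)+Lrn .$$
Using (8) once more, we conclude that
$$\mathbb E\Big\langle\frac1n\sum_{v\in\mathcal A}\mu\big(\tau_v\ne\rho_v\big)\Big\rangle\le Cr.\tag{11}$$
Under hypothesis (6), the direction of a typical state can therefore be read from a short list that was fixed before the new clauses were drawn.

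### C. Adding one clause

We now test the list on the new clauses whose variables are all anchors. Given $F$, they form a Poisson process whose total mean $\Lambda$ is at least $\delta N/C_D$. Let $T(\tau)$ count those violated by $\tau$.

For fixed $\tau$, the count $T(\tau)$ is Poisson with mean $2^{-K}\Lambda$. Its lower tail is sub-Gaussian with that variance. Consequently
$$\mathbb E\Big[\min_{\tau\in\mathcal T}\frac{T(\tau)}\Lambda\,\Big|\,F\Big]\ge2^{-K}-\sqrt{\frac{2^{1-K}\lambda n}\Lambda}\ge2^{-K}-C_D\sqrt{\lambda_0}.\tag{12}$$

Draw a state, and then $\sigma$ from its measure $\mu$. By the Mecke formula for Poisson processes, the mean of $T(\tau(\sigma))/\Lambda$ equals $\mathbb E\,\pi(\mathsf c)$. Here $\mathsf c$ is an independent uniform clause on $\mathcal A$, and $\pi(\mathsf c)$ is the probability that $\tau(\sigma)$ violates $\mathsf c$ *after* $\mathsf c$ has been added to the formula.

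We express $\pi(\mathsf c)$ through the states before the addition. Put
$$u=\langle\mathbf 1\{\rho\text{ violates }\mathsf c\}\rangle,\qquad \eta_\gamma=2e^{-m\beta}+\sum_{v\in\mathsf c}\big[2d_v+\mu(\tau_v\ne\rho_v)\big],\qquad \eta=\langle\eta_\gamma\rangle.$$
The addition multiplies the weight of a state by a factor $y\le1$, and replaces $\mu$ by a measure $\mu'$. There are two cases.

*The direction $\rho$ violates $\mathsf c$.* Each literal of $\mathsf c$ then has $w=d_v$. By (3), $y\le\eta_\gamma$ as soon as $e^{Cm/\delta}\le2$.

*The direction $\rho$ satisfies $\mathsf c$ through a variable $v$.* By (7) and (8),
$$y\ge\mu(\sigma_v=\rho_v)^{m/\delta}\ge1-d_v .$$
Moreover, $\mu'(\sigma)\ge\mu(\sigma)$ for every $\sigma$ that satisfies $\mathsf c$. Indeed, the addition decreases $Z$, and this increases the numerator and decreases the denominator in the definition of $\mu$. Hence
$$y\,\mu'(\tau\text{ satisfies }\mathsf c)\ge(1-d_v)\,\mu(\sigma_v=\tau_v=\rho_v)\ge1-\eta_\gamma .$$

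For the dummy state the conclusions of both cases are trivial, since $\eta_\gamma\ge1$.

Thus, before renormalization, the event that $\tau$ violates $\mathsf c$ has mass at most $\eta$, and its complement has mass at least $1-u-\eta$. It follows that $\pi\le\eta/(1-u)$ if $u<1$. Treating separately $1-u\ge\sqrt\eta$ and $1-u<\sqrt\eta$, we get
$$\pi(\mathsf c)\le u^2+2\sqrt\eta .$$

The quantity $u^2$ is the probability that two independent directions both violate $\mathsf c$. For this they must agree on its first variable. Therefore
$$\mathbb Eu^2\le2^{-K}\Big(1-\mathbb E\Big\langle\frac{\operatorname{dist}(\rho^1,\rho^2)}n\Big\rangle\Big).$$
By (11) and Lemma 5, $\mathbb E\eta\le Cr+o(1)$. Combining these bounds with (12) and Lemma 5 gives
$$\frac1{CD}\ \le\ Cf_D^{1/4}+C_D\sqrt{\lambda_0}+C\delta+o(1).\tag{13}$$

### D. Proof of Theorem 1

Since $f_D$ decays exponentially, (13) is false when $D$ is large, $\lambda_0$ is small, and $\delta_0$ is small. Hence (6) is impossible for $\delta\le\delta_0$.

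Suppose that the conclusion of Theorem 1 failed in the Poisson model at $\alpha=\alpha_c-\delta$, with the constant $c_0$. For each $m$ we could then pick $\alpha'$ and $\beta$ in the range of Lemma 4, with $\alpha'$ as close to $\alpha_c$ and $\beta$ as large as we wish, and arbitrarily large $N$ satisfying (6). Letting $m\to0$ would produce an admissible sequence satisfying (6).

This proves the theorem in the Poisson model for $\delta\le\delta_0$. Now $\ln\max(Z,1)$ lies in $[0,N\ln2]$ and decreases when clauses are added. We may therefore pass to $M=\lfloor\alpha N\rfloor$, by applying the Poisson result at the ratio $\alpha_c-\delta/2$ and at a ratio slightly below $\alpha'$. The same monotonicity covers $\delta>\delta_0$, after reducing $c$. ∎

### E. Proof of Corollary 2

Part (a) follows by letting $N\to\infty$, then $\beta\to\infty$ (or setting $\beta=\infty$), and finally $\alpha'\uparrow\alpha_c$.

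For (b), note that adding a clause multiplies $Z$ by at least the Gibbs probability of its first literal. The mean decrease of $\ln Z$ is therefore at most
$$\frac1N\sum_i\mathbb E\ln(2\cosh z_i)\le\ln2+\sqrt{\Delta_N}.$$
Summing over the added clauses and using Theorem 1, we get
$$\int_{\alpha_c-\delta}^{\alpha_c}\big(\ln2+\sqrt{\Delta_N}\big)\,d\alpha\ge c\sqrt\delta-o(1).$$
The Cauchy–Schwarz inequality gives (b) for small $\delta$, with a smaller constant.

For (c), the Lipschitz property and (a) give
$$\varphi(\alpha_c,\beta)\ge s(\alpha_c-\delta)-\beta\delta\ge s(\alpha_c)+c\sqrt\delta-\beta\delta .$$
Take $\delta=c^2/(4\beta^2)$. ∎

## V. Discussion and conclusion

### A. The picture near the threshold

The singularity has two causes. First, the states that survive up to $\alpha_c$ are frozen on the anchors, in directions that differ from one state to another. A list of directions fixed $\delta N$ clauses earlier can describe them only if it has $e^{\Omega(\delta N)}$ entries.

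Second, the leaf clauses act as random external fields that do not affect satisfiability. Among that many directions, one gains $\Omega(\sqrt\delta\,N)$ from these fields. This second cause is absent in XORSAT, where a constraint with a private variable exerts no field.

### B. Critical behavior

Part (b) of Corollary 2 shows that the divergence of $\Delta$, used as a criterion in [6], does occur at the true threshold, at least on average over the approach. Part (c) concerns the critical point $\alpha=\alpha_c$, $T=0$, whose study was proposed in [6, Section V.C]. Although the energy takes integer values, the thermal correction there is not of order $e^{-1/T}$. It is at least of order $T$.

### C. Perspectives

We have proved only one side of the square-root law. The bound $s(\alpha)-s(\alpha_c)\le C\sqrt{\alpha_c-\alpha}$ appears to require control of the fields on the unfrozen variables, which the anchors allowed us to avoid. Such control might also identify the amplitude of the singularity in terms of the variance of the cluster entropies.

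## Appendix A: The interpolation

We prove Lemma 4. Put $\psi_m(t)=N^{-1}\mathbb E\ln\mathcal Z$. In this appendix $o(1)$ refers to $N\to\infty$ with the other parameters fixed.

**The endpoints.** At $t=0$ there are no $K$-clauses. The weight $W$ vanishes when two opposite unit clauses are present, and it is otherwise at most $2^{mN}$. The $\mathbb P_0$-probability of no such conflict is a product of $N$ independent copies of $\Pi+\Pi'-\Pi\Pi'$. The law of large numbers and bounded convergence give
$$\psi_m(0)\le-S+m\ln2+o(1).$$
At $t=1$ there are no warnings, and the formula is satisfiable with high probability. By (2),
$$\psi_m(1)\ge m\,s_N(\alpha',\beta)-o(1).$$

**The derivative.** Let $I_{\mathsf c}$ and $I_{\ell,p}$ be the increments of $\ln\mathcal Z$ caused by a uniform clause and by a warning on a uniform literal. Differentiating the Poisson means gives
$$\psi_m'=\alpha'\,\mathbb EI_{\mathsf c}-2\int\mathbb EI_{\ell,p}\,d\omega(p).$$

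For a warning,
$$I_{\ell,p}\ge\ln\big(1-p\langle\mathbf 1\{\ell\in B\}\rangle\big),\qquad\text{so}\qquad-\mathbb EI_{\ell,p}\le\sum_{j\ge1}\frac{p^j}j\,\mathbb E\langle Q_j\rangle .$$

For a clause, put $\theta=e^{-m\beta}$. The quantity $1-\max_{\ell\in\mathsf c}w(\ell)$ is the probability over $U$ that $\mathsf c\subseteq B$. Hence (3) gives
$$I_{\mathsf c}\le Cm/\delta+\ln\big(1-(1-\theta)\langle\mathbf 1\{\mathsf c\subseteq B\}\rangle\big).$$
Expanding the logarithm, we obtain for any fixed $J$
$$\mathbb EI_{\mathsf c}\le\frac{Cm}\delta-\sum_{j\le J}\frac{(1-\theta)^j}j\,\mathbb E\langle Q_j^K\rangle+o(1).$$

Choose $J\ge1/m$ with $\sum_{j>J}\omega_j/j\le m^2$. Then choose $\alpha_0$ and $\beta_0$ so that
$$\sum_{j\le J}\frac{\alpha_c-\alpha_0(1-e^{-m^2\beta_0})^j}j\le m^2.$$
Using $2\omega_j=K\alpha_cq_j^{K-1}$ and (1), we find, uniformly in $t$ and for large $N$,
$$\psi_m'(t)\le S-\alpha_c\sum_{j\le J}\frac1j\,\mathbb E\langle\Gamma_j\rangle+\frac{Cm}\delta.\tag{A1}$$
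With the same choices, (A1) also holds when $m$ is replaced by $m^2$.

**The overlaps.** Integrate (A1) over $[0,1]$ and use the endpoint bounds. The integral of the sum in (A1) is then at most $Cm/\delta$. Some $t\in[1-\delta^2,1-\delta^2/2]$ therefore satisfies the first inequality in (4).

**The entropy.** For this $t$, integrate (A1) over $[t,1]$ with the exponent $m$, and over $[0,t]$ with the exponent $m^2$:
$$\psi_m(t)\ge m\,s_N(\alpha',\beta)-(1-t)S-Cm\delta,\qquad\psi_{m^2}(t)\le-(1-t)S+Cm^2/\delta .$$
The function $\ln\mathcal Z$ is convex in the exponent, with derivative $\langle V\rangle$. Since $m\le\delta^2$,
$$\frac1N\,\mathbb E\langle V\rangle\ge\frac{\psi_m(t)-\psi_{m^2}(t)}{m-m^2}\ge s_N(\alpha',\beta)-C\delta.\qquad∎$$

## Appendix B: The cavity computation at an anchor

We prove Lemma 5. By (5), the dummy state has mean Gibbs weight $o(1)$, since its set $B$ is empty. All multiplicative losses in Lemma 3 are $1+o(1)$ when $k$ and $r$ are fixed.

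**Allowed literals are compatible.** Let $\ell_1,\ell_2,\dots$ be independent uniform literals, and put
$$y_j=W(\Phi_\gamma\wedge\ell_1\wedge\dots\wedge\ell_j)/W(\Phi_\gamma),$$
with $y_j=1$ for the dummy state. We claim that, for fixed $j$,
$$\mathbb E\big\langle\,|y_j-\min_{i\le j}w(\ell_i)|\,\big\rangle=o(1).\tag{B1}$$

For a system $\Phi$, let $g(\Phi)$ be the absolute difference between $1-q_1$ and the average of its function $w$ over all literals. By (5), $\mathbb E\langle g\rangle=o(1)$.

Add $j$ warnings $(\ell_i,p_i)$, with the $p_i$ drawn independently from the normalized measure $\omega$. The number of warnings is Poisson with diverging mean, so this changes their law by $o(1)$ in total variation. The total weight grows by a factor at most $1+o(1)$. Keeping only the states that include all $j$ added warnings, we obtain
$$\mathbb E[p_1\cdots p_j]\ \mathbb E\big\langle y_j\,g(\Phi_\gamma\wedge\ell_1\wedge\dots\wedge\ell_j)\big\rangle=o(1).$$
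It follows that $\mathbb E\langle y_{j+1}\rangle=(1-q_1)\mathbb E\langle y_j\rangle+o(1)$. Hence $\mathbb E\langle y_j\rangle\to(1-q_1)^j$.

On the other hand, Lemma 3 gives $y_j\le\min_iw(\ell_i)+o(1)$, and
$$\mathbb E\langle\min_iw(\ell_i)\rangle=\mathbb E\langle(1-Q_1)^j\rangle\to(1-q_1)^j .$$
This proves (B1).

**Conditioning on an anchor.** A second moment computation shows that $n/N$ converges in probability to a positive constant. This constant is bounded below for $\alpha\in[\alpha_c/2,\alpha_c]$. Up to $o(1)$, we may therefore replace the average over $\mathcal A$ by the conditional expectation given that a fixed variable $v$ is an anchor.

Condition also on the leaf clause of $v$. Except with probability $C\delta$, no new clause or warning involves any of its $K$ variables. In that case the whole system is obtained as follows.

1. Take the system of Section III.A, conditioned on the absence of these $K$ variables.
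2. Add the leaf clause.
3. Add the $2D$ clauses ending in $v$ or $\neg v$. Their other literals are uniform and independent, up to $o(1)$ in total variation.

The conditioning in step 1 has probability bounded away from zero, so it preserves (5) and (B1). From now on $\langle\cdot\rangle$ refers to the system of step 1. We write $\Phi_\gamma^*$ for $\Phi_\gamma$ with the additions, and
$$w^+=\frac{W(\Phi^*_\gamma\wedge v)}{W(\Phi_\gamma)},\qquad w^-=\frac{W(\Phi^*_\gamma\wedge\neg v)}{W(\Phi_\gamma)},$$
with $w^\pm=1$ for the dummy state. By Lemma 3, the additions multiply the weight of a state by $(1+o(1))\max(w^+,w^-)$.

**The two values of the anchor.** Let $\boldsymbol\ell$ range over the choices of one other literal in each of the $D$ clauses containing $\neg v$. Then
$$2^{-K}\max_{\boldsymbol\ell}Z(\Phi_\gamma\wedge\boldsymbol\ell)\le Z(\Phi_\gamma^*\wedge v)\le\sum_{\boldsymbol\ell}Z(\Phi_\gamma\wedge\boldsymbol\ell)+e^{-\beta}Z(\Phi_\gamma).$$

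Call one of the $2D$ clauses *active* if its other $K-1$ literals all lie in $B$. By Lemma 3 and (B1), up to an error that is $o(1)$ in mean, $w^+$ is the probability over $U$ that no clause containing $\neg v$ is active. The same holds for $w^-$ and the clauses containing $v$.

The set $B$ increases with $U$, so these two events are nested. Thus $\min(w^+,w^-)$, $(w^+-w^-)_+$ and $(w^--w^+)_+$ are, up to the same error, the probabilities of their intersection and of their two differences.

**The limit law.** Given several replicas, the $2D$ clauses are independent. By (5), the probability that a clause is active in $j$ specified replicas tends to $q_j^{K-1}=\mathbb E\mathsf p^j$.

By the method of moments, the Gibbs law of the activity pattern therefore converges in distribution to a product of Bernoulli laws, whose parameters are independent copies of $\mathsf p$. Let $\Pi_+$ and $\Pi_-$ be independent products of $D$ copies of $1-\mathsf p$. Then
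$$\big(\langle\min(w^+,w^-)\rangle,\ \langle(w^+-w^-)_+\rangle,\ \langle(w^--w^+)_+\rangle\big)\ \Rightarrow\ \big(\Pi_+\Pi_-,\ \Pi_+(1-\Pi_-),\ \Pi_-(1-\Pi_+)\big).$$
The normalization $\langle\max(w^+,w^-)\rangle$ is the sum of these three quantities. Its limit $\zeta=\Pi_++\Pi_--\Pi_+\Pi_-$ is almost surely positive.

In the enlarged system, the mean of $d_v$ therefore tends to
$$\mathbb E\,\frac{\Pi_+\Pi_-}\zeta\le\mathbb E\Pi_+=f_D.$$
Also, $\rho_v=+1$ when $w^+>w^-$, and $\rho_v=-1$ when $w^->w^+$. The probability that two states disagree at $v$ is thus asymptotically at least
$$2\,\mathbb E\,\frac{\Pi_+\Pi_-(1-\Pi_+)(1-\Pi_-)}{\zeta^2}.\tag{B2}$$

For large $D$, the law of large numbers puts $-\ln\Pi_\pm$ in $[1,CD]$ with probability at least $1/2$. Divide this range into unit intervals. By the Cauchy–Schwarz inequality, the two independent variables fall in the same interval with probability at least $1/(CD)$. On that event, the ratio in (B2) is bounded below by a universal positive constant. So (B2) is at least $1/(CD)$.

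Restoring the exceptional probability $C\delta$ completes the proof. ∎
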